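# Numbering vehicles on road networks: when microscopic and macroscopic comparisons are equivalent

Claude

*Autonomous unpublished manuscript*

**Summary.** On a single road, numbering the vehicles in order makes the vehicle-by-vehicle distance between two traffic states converge to their Wasserstein distance $W_p$. We ask whether some numbering achieves this on a network, at least up to a constant. For every network and every $1<p<\infty$ we determine the best possible modulus of continuity, including its sharp dependence on the lower bound for the density and on the length of the gaps. For connected platoons, we prove that the two distances can be made equivalent if and only if no platoon is long enough to cover a cycle.

## 1 Introduction

Two traffic states can be compared vehicle by vehicle, or through the Wasserstein distance between their densities. The first comparison depends on how the vehicles are numbered, and the second does not. This paper is about the best choice of the numbers.

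The passage from Follow-the-Leader models to macroscopic models is well understood on a single road [2] and has been studied at junctions in [3, 4]. The Wasserstein distance was used for sensitivity analysis on networks in [5]. Cristiani and Saladino [1] related the two comparisons. They consider initial densities bounded away from zero on a connected support, which we call *platoons*, and discretize them with an operator $E_n$ that numbers $n$ vehicles from back to front. On a single road the resulting microscopic distance converges to $W_p$. On a merge, their "hard counterexample" shows that this fails for the numbers carried by the dynamics.

That example concerns one particular numbering, and it leaves the following question open.

> Can $E_n$ be defined on a network in some other way, so that the two distances become equivalent?

We give the following answers for $1<p<\infty$.

- Suppose the density is at least $a$, except on empty dead ends and on gaps of total length $z$. On a network with a merge or a diverge, the best numbering turns a Wasserstein distance $\delta$ into a microscopic distance whose worst-case order is exactly
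$$\min\big\{\delta^{1/p},\ a^{1/p-1}\delta+z^{1-1/p^2}\delta^{1/p}\big\}.$$
On a ring, $z^{1-1/p^2}$ is replaced by $z$. One explicit numbering is optimal for all $a,z,\delta$ at once (Theorem 1).
- For platoons of mass $\mathcal M$ and density at least $a$, the distances can be made equivalent if and only if every cycle is longer than $\mathcal M/a$ (Theorem 2). In particular this is possible on every tree, including the merge of [1].

In the many-particle limit, a numbering is a simultaneous coupling of all states. Continuous couplings of this kind go back to Blackwell and Dubins [6]. For $p=1$ and finite metric spaces, Lipschitz couplings with logarithmic loss follow from [7, 8]. Angel and Spinka [9] asked about general costs.

The closest work is that of Li and Anantharam [10]. For the cost $|x-y|^q$ in dimension at least two, they show that a bounded loss is possible exactly when $q<1$. On a network, their positive result gives every Hölder exponent below $1/p$. Optimal maps from a fixed reference measure provide another coupling in Euclidean space, whose Hölder stability is studied in [11, 12]. We know of no earlier result that determines how density bounds, gaps and cycles govern the best coupling on a network.

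Some of our tools are borrowed. Loops of measures that permute their atoms are a known obstruction to coupling (cf. [10]), and the exchange of two points at a Y-junction is the basic example in graph braid groups [13]. Lemmas 1 and 2 adapt the comparisons between Wasserstein and negative Sobolev norms of Loeper [14] and Peyre [15]. The main new ingredient is a weighted tour of the network that visits each junction at infinitely many scales.

Section 2 collects the tools, and Section 3 defines numberings. Section 4 treats general states, Section 5 treats platoons, and Section 6 concludes.

## 2 Ingredients

### 2.1 Networks, states and distances

A network $\mathcal N$ is a finite connected graph whose edges (roads) are oriented segments of finite positive length. As in [1], the distance $d$ is the length of a shortest path, regardless of road directions. The length of a set $A$ is denoted by $|A|$.

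The road ends meeting at a vertex are its *legs*. The network is *branched* if some vertex has at least three legs. Otherwise it is a segment or a ring. A *cycle* is a simple closed curve, again regardless of directions. The length of a shortest cycle is $g$, with $g=\infty$ for a tree.

Fix $1<p<\infty$, its conjugate exponent $p'$, and a mass $0<\mathcal M<|\mathcal N|$. The macroscopic states are
$$R:=\Big\{\rho\in L^1(\mathcal N;[0,1]) : \int\rho=\mathcal M\Big\},$$
and $W_p$ is the Wasserstein distance between the measures $\rho\,dx$. With $\ell_n=\mathcal M/n$ and $\mathbf y,\mathbf y^\flat,\mathbf y^\sharp\in\mathcal N^n$, set
$$\pi[\mathbf y]:=\ell_n\sum_i\delta_{y_i},\qquad \mathcal D_p^{FtL}(\mathbf y^\flat,\mathbf y^\sharp):=\Big(\ell_n\sum_i d(y_i^\flat,y_i^\sharp)^p\Big)^{1/p}.$$
Unless stated otherwise, the constants $c,C>0$ depend only on $\mathcal N,\mathcal M,p$, and $\asymp$ means equality up to such constants. We fix $\Lambda$ such that $|B(x,r)|\le\Lambda r$ for every ball.

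### 2.2 Fluxes

**Lemma 1.** *For $\rho^\flat,\rho^\sharp\in R$ there is a function $J$, Lipschitz on each road, such that $\|J\|_p\le CW_p(\rho^\flat,\rho^\sharp)$ and*
$$\int f\,(\rho^\flat-\rho^\sharp)=\int f'J \tag{1}$$
*for every $f$ that is continuous on $\mathcal N$ and absolutely continuous on each road.*

*Proof.* Let $\Pi$ be an optimal plan. For each pair $(y,y')$ choose measurably a shortest path from $y'$ to $y$. Let $e_{y,y'}(x)=\pm1$ if this path crosses $x$ with or against the road direction, and $e_{y,y'}(x)=0$ otherwise. Then $J:=\int e_{y,y'}\,d\Pi$ satisfies (1). In particular $J'=\rho^\sharp-\rho^\flat$ on each road, so $J$ has a Lipschitz representative there.

Let $\mu(x):=\int|e_{y,y'}(x)|\,d\Pi\ge|J(x)|$ be the mass crossing $x$. Since $\rho^\flat\le1$, at most half of this mass starts within distance $\mu(x)/2\Lambda$ of $x$. Hence
$$\frac{\mu(x)}2\Big(\frac{\mu(x)}{2\Lambda}\Big)^{p-1}\le\int|e_{y,y'}(x)|\,d(y,y')^{p-1}\,d\Pi .$$
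The integral in $x$ of the right-hand side is $W_p^p$. ∎

### 2.3 Monotone rearrangement along a closed curve

Call $H\subset\mathcal N$ *full* if it is closed, connected and contains every cycle. A simple arc with endpoints in a full set stays in that set, since an excursion would create a new cycle. It follows that a nonempty intersection of full sets is full.

Let $\gamma:\mathbb R\to\mathcal N$ be $1$-Lipschitz and $L$-periodic. A *counting function* is a nondecreasing, locally absolutely continuous $F$ with $F(s+L)=F(s)+\mathcal M$. Set
$$S(u):=\min\{s:F(s)\ge u\},\qquad X:=\gamma\circ S .$$
The *quantile map* $X$ is $\mathcal M$-periodic and continuous outside a countable set. It sends Lebesgue measure on a period to the image of $F'ds$ under $\gamma$. Below, integrals and norms are taken over one period.

**Lemma 2.** *Let $F^\flat,F^\sharp$ be counting functions, and put $G=F^\flat-F^\sharp$ and $\bar F=(F^\flat+F^\sharp)/2$. Suppose that $X^\flat$ and $X^\sharp$ take their values a.e. in a full set $H$. Split $H$ into Borel sets $T$ and $Z$, with $\bar F'>0$ a.e. on $\gamma^{-1}(T)$. Then*
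$$\|d(X^\flat,X^\sharp)\|_p\le C\Big(\int_{\gamma^{-1}(T)}|G|^p(\bar F')^{1-p}\Big)^{1/p}+\Big(|Z|^{p-1}\int_{\gamma^{-1}(Z)}|G|\Big)^{1/p}.$$

*Proof.* Let $I_u$ be the interval between $S^\flat(u)$ and $S^\sharp(u)$. The set $\gamma(I_u)$ contains a simple arc joining $X^\flat(u)$ to $X^\sharp(u)$, and this arc lies in $H$. Thus
$$d(X^\flat(u),X^\sharp(u))\le|I_u\cap\gamma^{-1}(T)|+\min\big\{|Z|,\ |I_u\cap\gamma^{-1}(Z)|\big\}. \tag{2}$$
Up to endpoints, $s\in I_u$ if and only if $u$ lies between $F^\flat(s)$ and $F^\sharp(s)$. For a periodic set $A$ and a periodic function $\psi\ge0$, Fubini's theorem therefore gives
$$\int\psi(u)\,|I_u\cap A|\,du=\int_A\ \int_{\bar F(s)-|G(s)|/2}^{\bar F(s)+|G(s)|/2}\psi(u)\,du\,ds. \tag{3}$$
Taking $\psi=1$ and $A=\gamma^{-1}(Z)$ bounds the norm of the last term of (2) as claimed.

Now take $A=\gamma^{-1}(T)$, and let $\psi^*$ be the Hardy–Littlewood maximal function of $\psi$. By Hölder's inequality and the substitution $u=\bar F(s)$, the right-hand side of (3) is at most
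$$\int_A|G|\,\psi^*(\bar F)\le\Big(\int_A|G|^p(\bar F')^{1-p}\Big)^{1/p}\|\psi^*\|_{p'}.$$
The maximal inequality $\|\psi^*\|_{p'}\le C\|\psi\|_{p'}$ and duality complete the proof. ∎

## 3 Numbering vehicles

### 3.1 Numberings

**Definition.** A *numbering* is a sequence $E$ of maps $E_n:R\to\mathcal N^n$ such that $\pi[E_n[\rho]]\rightharpoonup\rho\,dx$ for every $\rho\in R$. Its limit distance is
$$D^E(\rho^\flat,\rho^\sharp):=\limsup_{n\to\infty}\mathcal D_p^{FtL}(E_n[\rho^\flat],E_n[\rho^\sharp]).$$

One always has $D^E\ge W_p$. On a segment, numbering in order gives equality.

**Remark 1.** Only the numbers matter in this definition. Any other placement of $n$ vehicles that converges to $\rho$, for instance a non-overlapping one, can inherit the numbers of $E_n[\rho]$ through an optimal matching. This leaves $D^E$ unchanged.

**Lemma 3.**

*(a) Suppose that each $\rho\in R$ is the image of Lebesgue measure on $(0,\mathcal M)$ under an a.e. continuous map $X_\rho$. Then some numbering satisfies $D^E(\rho^\flat,\rho^\sharp)=\|d(X_{\rho^\flat},X_{\rho^\sharp})\|_p$.*

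*(b) Given a numbering and finitely many states, there are a measure space of mass $\mathcal M$ and maps $X_\rho$ on it, one for each of these states, with image measures $\rho\,dx$ and with $\|d(X_{\rho^\flat},X_{\rho^\sharp})\|_p\le D^E(\rho^\flat,\rho^\sharp)$.*

*Proof.* For (a), set $E_n[\rho]_i=X_\rho((i-\frac12)\ell_n)$ and use the convergence of Riemann sums. For (b), take a weak limit point of the measures $\ell_n\sum_i\delta_{(E_n[\rho_1]_i,\dots,E_n[\rho_N]_i)}$ on $\mathcal N^N$, together with the coordinate maps. ∎

We refer to the points of these measure spaces as *labels*.

### 3.2 Classes of traffic states

The *hull* $H(\rho)$ is the smallest full set containing $\operatorname{spt}\rho$. It is the network with its empty dead ends removed. For $0<a\le1$ and $0\le z\le|\mathcal N|$, define
$$R(a,z):=\big\{\rho\in R:\ |\{x\in H(\rho):\rho(x)<a\}|\le z\big\},$$
$$P(a):=\big\{\rho\in R:\ \operatorname{spt}\rho\text{ is connected and }\rho\ge a\text{ a.e. on it}\big\}.$$
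The elements of $P(a)$ are the platoons. We have $R(a,|\mathcal N|)=R$, and on a tree $R(a,0)=P(a)$. The quality of a numbering is measured by
$$\omega^E(a,z,\delta):=\sup\big\{D^E(\rho^\flat,\rho^\sharp):\ \rho^\flat,\rho^\sharp\in R(a,z),\ W_p(\rho^\flat,\rho^\sharp)\le\delta\big\}.$$

## 4 Comparing numberings of general traffic states

### 4.1 Analytical results

**Theorem 1.** *Let $\sigma=1-1/p^2$ if $\mathcal N$ is branched, and $\sigma=1$ if $\mathcal N$ is a ring. Put*
$$\Omega(a,z,\delta):=\min\big\{\delta^{1/p},\ a^{1/p-1}\delta+z^\sigma\delta^{1/p}\big\}.$$

*(i) There is a numbering such that $\omega^E\le C\,\Omega$ for all $a,z,\delta$.*

*(ii) There is $a_0=a_0(\mathcal N,\mathcal M,p)>0$ such that every numbering satisfies $\omega^E\ge c\,\Omega$ for all $a\le a_0$, all $z$, and all $\delta\le1$.*

*Proof of (i).* The first three steps apply to any network and give the exponent $1-1/p^2$. The fourth improves it on a ring. Write $W=W_p(\rho^\flat,\rho^\sharp)$.

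**(i.A) A weighted tour.** Choose $\beta$ with
$$\frac1p<\beta<\frac1{p-1}. \tag{4}$$
Let $\phi(t)=t^\beta/(t^\beta+(1-t)^\beta)$ on $[0,1]$, and $\phi(t)=1$ for $t\ge1$. On $(0,1)$ we have
$$|\phi'(t)|\le C\min\{t,1-t\}^{\beta-1},\qquad \phi(2t)-\phi(t)\ge c\min\{t,1-t\}^\beta. \tag{5}$$
Let $r_0$ be half the length of a shortest road, and let $r(x)$ be the distance from $x$ to the nearest vertex. Set
$$r_k:=2^{-k}r_0,\qquad \phi_k(x):=\phi(r(x)/r_k).$$

The *flower* at a vertex $v$ is the following loop based at $v$. For $k=0,1,2,\dots$ in turn, and for each leg of $v$ in turn, go out to distance $r_k$ and come back. Each outward or return trip is a *pass of generation $k$* and has weight $(\phi_{k+1}-\phi_k)/2$. A flower has finite length.

Take a closed walk that traverses every road once in each direction. Each traversal is a pass with weight $\phi_0/2$, and we count it in generation $0$. Insert the flower of each vertex at one visit to that vertex.

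Parametrize the resulting closed curve $\gamma$ by arc length, starting at the beginning of a flower. Let $w(s)$ be the weight of the current pass at the point $\gamma(s)$. Away from the vertices, $\phi_0+\sum_k(\phi_{k+1}-\phi_k)=1$. Therefore
$$\int w\,(f\circ\gamma)\,ds=\int_{\mathcal N}f\qquad\text{for all }f\ge0. \tag{6}$$
By (5) and the upper bound in (4),
$$\int_{\text{passes of generation }k}w^{1-p}\,ds\le Cr_k. \tag{7}$$

Define the counting function $F_\rho(s):=\int_0^s w\,(\rho\circ\gamma)$, and let $X_\rho$ be its quantile map. By (6) and Lemma 3(a), these maps define a numbering.

**(i.B) The flux along the tour.** We claim that $G=F_{\rho^\flat}-F_{\rho^\sharp}$ satisfies
$$\int|G|^p\,w^{1-p}\,ds\le CW^p. \tag{8}$$

Take $J$ from Lemma 1, and put $\alpha_k:=\int_{\mathcal N}|\phi_k'|\,|J|$. Let $s$ belong to a pass of generation $k$. Then $G(s)$ is the integral of $\rho^\flat-\rho^\sharp$ against the total weight laid down up to time $s$. This weight is a sum of a bounded number of functions of the following kinds.

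1. A completed traversal contributes $\phi_0/2$ on one road.
2. A completed flower contributes $1-\phi_0$ on a ball $B(v,r_0)$.
3. The completed generations of the current flower together contribute $\phi_k-\phi_0$ on $B(v,r_0)$.
4. A completed pass of the current generation of that flower contributes $(\phi_{k+1}-\phi_k)/2$ on one leg.
5. The current pass contributes its weight on the part already travelled.

Extended by zero, the functions of kinds 1–4 are continuous on $\mathcal N$, so (1) applies to them. For kind 5 we integrate by parts along the road. The weight vanishes at the start of the pass, so the only boundary term is at $\gamma(s)$. We obtain
$$|G(s)|\le w(s)\,|J(\gamma(s))|+C(\alpha_0+\alpha_k+\alpha_{k+1}). \tag{9}$$

By the lower bound in (4), there is $\eta>0$ with $\beta>(1+\eta)/p$. Then $t^{-\eta/p}\phi'(t)\in L^{p'}(0,1)$ by (5), and Hölder's inequality gives
$$r_k\alpha_k^p\le C\int_{\{r(x)<r_k\}}\Big(\frac{r(x)}{r_k}\Big)^{\eta}|J(x)|^p\,dx .$$
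Summing the geometric series in $k$ yields $\sum_k r_k\alpha_k^p\le C\|J\|_p^p$. By (6), (7) and (9),
$$\int|G|^pw^{1-p}\le C\|J\|_p^p+C\sum_k r_k(\alpha_0^p+\alpha_k^p+\alpha_{k+1}^p)\le C\|J\|_p^p .$$
Lemma 1 now gives (8).

**(i.C) The displacement of the labels.** For any Borel set $Z$, Hölder's inequality with (6) and (8) gives
$$\int_{\gamma^{-1}(Z)}|G|\le CW|Z|^{1-1/p}. \tag{10}$$
Lemma 2 with $T=\emptyset$ and $Z=\mathcal N$ then yields $D^E\le CW^{1/p}$ on all of $R$.

Now let $\rho^\flat,\rho^\sharp\in R(a,z)$, and suppose first that their hulls intersect. The union $H$ of the hulls is then full. Put $T=\{x\in H:\rho^\flat+\rho^\sharp\ge a\}$ and $Z=H\setminus T$. We have $|Z|\le2z$, and $\bar F'\ge aw/2$ on $\gamma^{-1}(T)$. Lemma 2, (8) and (10) give
$$D^E(\rho^\flat,\rho^\sharp)\le Ca^{1/p-1}W+Cz^{1-1/p^2}W^{1/p}. \tag{11}$$

If the hulls are disjoint, then $\mathcal N$ is a tree and some point separates them. All the mass must cross that point, and at least half of it starts at distance at least $\mathcal M/2\Lambda$ from it. Hence $W\ge c$. Since $D^E\le\mathcal M^{1/p}\operatorname{diam}\mathcal N$, inequality (11) holds in this case too.

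**(i.D) The ring.** Let $\mathcal N=\mathbb R/L\mathbb Z$, and let $\gamma$ be the natural projection. Let $F_\rho$ be the primitive of $\rho\circ\gamma$ with $\int_0^LF_\rho=0$, and number the vehicles by its quantile map. We use the formula of Delon, Salomon and Sobolevski [16]:
$$W^p=\min_{h\in\mathbb R}\int_0^{\mathcal M}|S^\flat(u)-S^\sharp(u+h)|^p\,du .$$
Let $h$ be a minimizer. Applying (3) to $F^\flat$ and $F^\sharp-h$ gives
$$L|h|\le\int_0^L|F^\flat-F^\sharp+h|=\int_0^{\mathcal M}|S^\flat(u)-S^\sharp(u+h)|\,du\le CW.$$
By the triangle inequality, $D^E\le W+\|d(X^\sharp(\cdot+h),X^\sharp)\|_p$.

Apply Lemma 2 to $F^\sharp$ and $F^\sharp-h$, for which $G\equiv h$. With $Z=\{\rho^\sharp<a\}$, the last norm is at most $Ca^{1/p-1}|h|+z|h|^{1/p}$. With $Z=\mathcal N$, it is at most $L|h|^{1/p}$. Since $W$ is bounded, this proves (i) with $\sigma=1$. ∎

**Remark 2.** Lemma 1 and steps (i.A)–(i.B) also hold for $p=1$, with $\beta=2$. Then (3) gives $D^E\le\int|G|\le CW_1$ on all of $R$. The obstructions below are therefore specific to $p>1$.

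### 4.2 Counterexamples

A numbering depends only on the current state. If two groups of vehicles exchange places, the numbers must therefore travel from one group to the other. The next lemma measures the cost.

**Lemma 4.** *Let $\rho_0,\dots,\rho_N=\rho_0$ be states, and let $A_j,B_j$ be closed sets such that:*

- *$\operatorname{dist}(A_j,B_j)\ge r$, and $\rho_j$ has mass at most $\tau$ outside $A_j\cup B_j$;*
- *the Hausdorff distance between $A_j$ and $A_{j+1}$ is at most $\varepsilon\le r/2$;*
- *$A_N\subset B_0$.*

*Then, for every numbering, $D:=\max_jD^E(\rho_j,\rho_{j+1})$ satisfies*
$$\frac1N\int_{A_0}\rho_0\le\frac{(2\tau)^{1-1/p}D+2\tau\varepsilon}{r}+\Big(\frac{2D}r\Big)^p.$$

*Proof.* Take maps $X_j$ from Lemma 3(b), so that $X_N=X_0$. Put $f_j:=(1-\operatorname{dist}(X_j,A_j)/r)_+$. On $\{X_0\in A_0\}$ we have $f_0=1$ and $f_N=0$. It therefore suffices to bound each $\int|f_{j+1}-f_j|$ by the right-hand side. Pointwise,
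$$|f_{j+1}-f_j|\le\frac{d(X_j,X_{j+1})+\varepsilon}r .$$

The labels with $X_j\notin A_j\cup B_j$ or $X_{j+1}\notin A_{j+1}\cup B_{j+1}$ have mass at most $2\tau$. By Hölder's inequality, they contribute at most the first term.

For all other labels, $f_j$ and $f_{j+1}$ belong to $\{0,1\}$. They can differ only if $d(X_j,X_{j+1})\ge r/2$. Chebyshev's inequality gives the second term. ∎

The next two examples have parameters $0<r\le r_1$, $0\le b\le\frac12$ and $0<\varepsilon\le r/2$, where $r_1$ is a small constant. Decreasing $\varepsilon$ by a factor of at most two, we may assume that every move takes a whole number of steps. Put $\bar\rho=\mathcal M/|\mathcal N|$.

**Example 1 (exchange at a junction).** Let $v$ have at least three legs. On the star $B(v,4r)$ put density $b$, and add two blocks of length $r$ and density $\frac12$. Outside the star put the constant density that makes the total mass $\mathcal M$. For small $r_1$, this constant lies in $[\bar\rho/2,1]$.

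A block is *parked* on a leg when it occupies the distances $[2r,3r]$ from $v$. Start with the blocks parked on legs 1 and 2. Slide the first to leg 3, then the second to leg 1, then the first to leg 2, always in steps of length $\varepsilon$.

Let $A_j$ be the first block, and let $B_j$ be the second block together with the exterior of the star. Lemma 4 applies with $N=15r/\varepsilon$, $\tau\le Cbr$ and $\int_{A_0}\rho_0\ge r/2$. Consecutive states satisfy $W_p\le r^{1/p}\varepsilon$.

**Example 2 (exchange on a ring).** Put density $b$ on two opposite arcs of length $r$. On the two remaining arcs $A_0,B_0$, put the constant density that gives mass $\mathcal M$. It again lies in $[\bar\rho/2,1]$. Rotate everything by half a turn, in steps of length $\varepsilon$.

Lemma 4 applies with $N=|\mathcal N|/2\varepsilon$, $\tau=2br$ and $\int_{A_0}\rho_0\ge c$. Consecutive states satisfy $W_p\le\mathcal M^{1/p}\varepsilon$.

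*Proof of Theorem 1(ii).* In both examples Lemma 4 gives
$$c\,\varepsilon\le b^{1-1/p}r^{-1/p}D+b\,\varepsilon+(D/r)^p .$$
Choose $a_0\le\bar\rho/2$ so small that the middle term can be absorbed whenever $b\le a_0$. Then
$$D\ge c\min\big\{b^{1/p-1}r^{1/p}\varepsilon,\ r\varepsilon^{1/p}\big\}, \tag{12}$$
where the first entry is $+\infty$ if $b=0$.

First take $b=a$, $r=r_1$, and $\varepsilon$ a small multiple of $\delta$. All the states are at least $a$ everywhere, so
$$\omega^E(a,z,\delta)\ge c\min\{a^{1/p-1}\delta,\ \delta^{1/p}\}\ge c\,\delta. \tag{13}$$

Next let $z>0$. Take $b=0$ and $r$ a small multiple of $z$, so that all the states belong to $R(a,z)$. We claim that
$$\omega^E(a,z,\delta)\ge c\,r^\sigma\delta^{1/p}. \tag{14}$$

- On a branched network with $\delta\le r^{1+1/p}$, use (12) with $\varepsilon$ a small multiple of $\delta r^{-1/p}$.
- On a ring with $\delta\le r$, use (12) with $\varepsilon$ a small multiple of $\delta$.
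- In the remaining cases $r^\sigma\delta^{1/p}\le\delta$, so (14) follows from (13).

Together, (13) and (14) prove (ii). ∎

**Corollary.** *Suppose that $\mathcal N$ is not a segment.*

*(a) On $R$, the largest $\theta$ for which some numbering satisfies $D^E\le CW_p^\theta$ is $1/p$.*

*(b) On the states with $\rho\ge a$ everywhere, the best constant $K$ in $D^E\le KW_p$ satisfies $K\asymp a^{1/p-1}$ for $a\le a_0$. On a tree, the same holds for $P(a)$.*

*(c) Let $\mathcal N$ be branched, let $\nu>0$, and let $Q$ be large enough. On the states with $|\{x\in H(\rho):\rho(x)<a\}|\le Qa^\nu$ for all $a\in(0,1]$, the best Hölder exponent is*
$$\theta=\frac{1+\nu(p+1)}{p+\nu(p+1)} .$$

*Proof.* Parts (a) and (b) follow from Theorem 1 and the states used for (13).

For the upper bound in (c), use (11) with $z\le Qa^\nu$ and $a^{1+\nu(1+1/p)}=W$, assuming as we may that $W\le1$. For the lower bound, use Example 1 with $r=b^\nu$ and $\varepsilon\asymp br$. Its states belong to the class when $Q$ is large. Consecutive states have $W_p\le Cbr^{1+1/p}$, while (12) gives
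$$D\ge c\,b^{1/p}r^{1+1/p}=c\,(br^{1+1/p})^\theta.$$
Let $b\to0$. ∎

Densities that vanish linearly, as at the front of a rarefaction fan, satisfy the condition in (c) with $\nu=1$. For $p=2$ the exponent of this class is $4/5$.

## 5 Comparing numberings of platoons

### 5.1 Analytical results

We now return to the hypothesis of [1]. A platoon in $P(a)$ has length at most $\mathcal M/a$, and the answer depends only on how this length compares with that of a shortest cycle.

**Theorem 2.** *Let $\mathcal N$ be any network and let $0<a\le1$.*

*(i) If $\mathcal M/a<g$, there are a numbering and a constant $K$ such that $W_p\le D^E\le KW_p$ on $P(a)$.*

*(ii) If $\mathcal M/a\ge g$, no numbering satisfies $D^E\le KW_p^\theta$ on $P(a)$ with $K<\infty$ and $\theta>1/p$.*

By Theorem 1, the exponent $1/p$ is attained in case (ii).

*Proof.* In this proof, constants may also depend on $a$.

(i) For trees this is (11) with $z=0$. Assume $g<\infty$ and put $\Delta=g-\mathcal M/a>0$. The support of a platoon contains no cycle, so the platoon lifts to the universal covering tree $\mathcal T$. We number the platoons on $\mathcal T$ in a way that commutes with deck transformations.

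**(i.A) Numbering from a base point.** Order the legs at each vertex of $\mathcal N$. Lift these orders and the road directions to $\mathcal T$.

On a finite subtree $\mathcal K\subset\mathcal T$ made of whole roads, use the tour of Section 4.1, with the $r_0$ of $\mathcal N$ and the following rule. On arriving at a vertex, leave by the next leg that belongs to $\mathcal K$. If there is none, run through the flower, taking the legs in order, and leave by the first leg in $\mathcal K$.

For a platoon $\rho$ in $\mathcal K$ and a vertex $v\in\mathcal K$, let $X^v_\rho$ be the quantile map obtained by starting at the flower of $v$. Enlarging $\mathcal K$ only inserts passes that carry no mass. Hence $X_\rho^v$ does not depend on $\mathcal K$, up to a null set.

For a road directed from $v$ to $v'$, let $m_{vv'}(\rho)\in[0,\mathcal M]$ be the mass carried by the tour from the start of the flower of $v$ to the next start of the flower of $v'$. This is also independent of $\mathcal K$, and
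$$X^{v'}_\rho(u)=X^v_\rho\big(u+m_{vv'}(\rho)\big).$$
For the point $x$ at fraction $t\in[0,1]$ of this road, we can therefore define
$$X^x_\rho(u):=X^v_\rho\big(u+t\,m_{vv'}(\rho)\big).$$

For platoons in a fixed $\mathcal K$, we have three estimates with constants depending on $\mathcal K$:

- $\|d(X^v_{\rho^\flat},X^v_{\rho^\sharp})\|_p\le CW_p$, by (11) with $z=0$.
- $|m_{vv'}(\rho^\flat)-m_{vv'}(\rho^\sharp)|\le C\alpha_0\le CW_p$, because only completed traversals and completed flowers contribute.
- $\|d(X^v_\rho(\cdot+h),X^v_\rho)\|_p\le C|h|$, by (7) and Lemma 2 with $G\equiv h$ and $H=T=\operatorname{spt}\rho$.

Moving the base point one road at a time, we obtain, for $x,x'\in\mathcal K$,
$$\|d(X^x_{\rho^\flat},X^{x'}_{\rho^\sharp})\|_p\le C_{\mathcal K}\big(W_p(\rho^\flat,\rho^\sharp)+d(x,x')\big). \tag{15}$$

Choose as base point the barycenter $\bar x(\rho)$, which minimizes $x\mapsto\int d(x,\cdot)^2\rho$ and lies in the support of the platoon. In a complete space of nonpositive curvature, and so in a tree, barycenters of probability measures are $1$-Lipschitz for $W_1$ [17, Theorem 6.3]. Thus $\rho\mapsto X_\rho^{\bar x(\rho)}$ is Lipschitz for $W_p$ on the platoons in $\mathcal K$.

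The construction commutes with deck transformations, so its projection to $\mathcal N$ does not depend on the lift. By Lemma 3(a) it defines a numbering of $P(a)$, which we extend to $R$ arbitrarily.

**(i.B) Lifting nearby platoons together.** Let $\rho^\flat,\rho^\sharp\in P(a)$. Suppose that some $y\in\operatorname{spt}\rho^\sharp$ is at distance at least $\Delta/3$ from $\operatorname{spt}\rho^\flat$. By connectedness, $B(y,\Delta/6)$ has $\rho^\sharp$-mass at least $\min\{\mathcal M,a\Delta/6\}$. This mass must travel at least $\Delta/6$. Hence $W_p\ge c$, and the claim follows because $D^E$ is bounded.

Otherwise, $\operatorname{spt}\rho^\sharp$ lies within $\Delta/3$ of $\operatorname{spt}\rho^\flat$. A nontrivial deck transformation moves every point by at least $g$, so distinct lifts of $\operatorname{spt}\rho^\flat$ are at least $\Delta$ apart. A lift $\Sigma^\sharp$ of $\operatorname{spt}\rho^\sharp$ is connected, and hence lies within $\Delta/3$ of a single lift $\Sigma^\flat$.

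For $x\in\Sigma^\flat$ and $y\in\Sigma^\sharp$ we have $d_{\mathcal T}(x,y)\le g$, while every other translate of $x$ is at distance at least $2\Delta/3$ from $y$. Thus $d_{\mathcal T}(x,y)$ is at most $3g/2\Delta$ times the distance between the projections of $x$ and $y$. The same bound follows for $W_p$.

After a deck transformation, both lifts lie in one fixed finite subtree $\mathcal K$. Since projection does not increase distances, (15) proves (i).

(ii) We move a short gap along a platoon that almost closes a cycle.

**(ii.A) The states.** Let $\Gamma$ be a shortest cycle. Identify a short arc inside one of its roads isometrically with $[0,5l]$. Let $0<\Delta<\min\{l,|\mathcal N|-\mathcal M\}$.

For $t\in[0,4l]$, let $\rho_t$ vanish on $(t,t+\Delta)$ and equal $\min\{1,\mathcal M/(g-\Delta)\}$ on the rest of $\Gamma$. This value is at least $a$. Put any remaining mass, with density $1$, on a set $\{0<\operatorname{dist}(\cdot,\Gamma)\le y\}$ independent of $t$. Then $\rho_t\in P(a)$.

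One can pass from $\rho_t$ to $\rho_{t'}$ either by rotating $\Gamma$ or by shifting the mass between the two gaps by $\Delta$. Hence
$$W_p(\rho_t,\rho_{t'})\le\mathcal M^{1/p}\min\{|t-t'|,\Delta\}. \tag{16}$$

**(ii.B) The contradiction.** Suppose that $D^E\le KW_p^\theta$ with $\theta>1/p$. Apply Lemma 3(b) to the states at $t_j=4lj2^{-N}$, $0\le j\le2^N$, obtaining maps $X_j$.

We use Kolmogorov's dyadic chaining. By (16), the maximum of the $2^k$ increments at dyadic level $k$ has $L^p$ norm at most $C2^{k/p}\min\{2^{-k},\Delta\}^\theta$. Each $t_j$ is reached from $0$ by at most one increment of each level. Therefore
$$\big\|\max_jd(X_j,X_0)\big\|_p\le C\Delta^{\theta-1/p},\qquad \big\|\max_jd(X_j,X_{j+1})\big\|_p\le C2^{-N(\theta-1/p)},$$
with $C$ independent of $\Delta$ and $N$.

The labels with $X_0\in[2l,3l]$ have mass at least $al$. Choose first $\Delta$ small and then $N$ large, with $4l2^{-N}<\Delta/2$. By Chebyshev's inequality, a positive mass of these labels stays in $(l,4l)$ and moves by less than $\Delta/2$ at every step.

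For such a label, $X_j-t_j$ starts above $\Delta$, ends below $0$, and changes by less than $\Delta$ at each step. So $X_j\in(t_j,t_j+\Delta)$ for some $j$. This is impossible on a set of positive mass, because $\rho_{t_j}$ vanishes on that interval. ∎

### 5.2 A counterexample on large networks

The constant in Theorem 2(i) cannot be bounded by a logarithm of the size of the network, in contrast with the results for $p=1$ on finite metric spaces [7, 8].

**Example 3.** Take three roads of length $4$ meeting at a vertex, and a large integer $q$. On each of them, attach a side road of length $1/q$ at every distance $(i+\frac12)/q^2$ from the vertex. The resulting tree has $k$ roads, with $k$ of order $q^2$.

Move two blocks of length $1$ as in Example 1, in steps of length $1/q$. Put density $1$ on the three main roads and on the side roads attached to the two blocks. These states belong to $P(1)$ with $\mathcal M=12+2q$. At each step a mass $q$ moves by at most $3/q$, so $W_p\le3q^{1/p-1}$.

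Let $A_j$ and $B_j$ be the two groups of occupied side roads. Lemma 4 applies with $r=1$, $\tau=12$, $\varepsilon=3/q$ and $N=15q$, and gives
$$\frac1{15}\le24D+\frac{72}q+(2D)^p .$$
For large $q$, the quantity $D$ is thus bounded below by an absolute constant. Every numbering of $P(1)$ therefore has
$$K\ge c\,k^{\frac12(1-1/p)},$$
with $c$ independent of $k$.

## 6 Conclusions

The agreement between the two comparisons on a single road survives on a network, up to a constant, for platoons that cannot cover a cycle. For general states and $p>1$, every network other than a segment causes a loss. Theorem 1 gives its exact order, and the exponent of the gap length distinguishes a ring from a branched network.

These numberings compare states at a fixed time. They need not follow individual drivers, and the hard counterexample of [1] shows that no rule based only on the total density can always do so. We have not treated $p=\infty$, and the tour depends on $p$ through (4). For the growth of the constants with the number of roads, we have proved only the lower bound of Example 3.
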